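# The Minimax Trade-off Between Stein and Entropy Loss in Probabilistic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian probabilistic principal component analysis with $N$ observations, $K$ variables and $J<K$ components, the minimum message length (MML) estimator favours Stein loss, while maximum likelihood favours entropy loss. We ask how small the two worst-case risks can be simultaneously. For $N\ge J+4$, an explicit curve bounds the pair from below for every estimator. Suppose that $K/N\to\gamma\in(0,1)$ and $J/K\to\alpha\in[0,1]$. Then every point of the curve is attained with vanishing relative error, with no restriction on the signal strengths. For $\alpha=0$, every asymptotically Stein-minimax estimator incurs the entropy excess $J\{\gamma-\log(1+\gamma)\}$ found for MML. For $0<\alpha<1/(1+\gamma)$, MML and maximum likelihood can each be improved by order $K$ in both worst-case risks at once.

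## I. Introduction

Probabilistic principal component analysis (PCA) [1] describes independent observations by
$$
\mathbf x_1,\ldots,\mathbf x_N\sim\mathcal N_K(\boldsymbol\mu,\boldsymbol\Sigma),\qquad 
\boldsymbol\Sigma\in\mathcal M_J=\{\mathbf{AA}'+\tau\mathbf I_K:\ \mathbf A\in\mathbb R^{K\times J},\ \tau>0\},
$$
where $1\le J<K$. Write the eigenvalues of $\boldsymbol\Sigma$ in decreasing order as $\tau\ell_j$, with $\ell_j=1+\rho_j$. The two directions of the Kullback–Leibler divergence give the Stein and entropy losses
$$
L^{\rm St}(\boldsymbol\Sigma,\widehat{\boldsymbol\Sigma})=\operatorname{tr}(\boldsymbol\Sigma^{-1}\widehat{\boldsymbol\Sigma})-\log\det(\boldsymbol\Sigma^{-1}\widehat{\boldsymbol\Sigma})-K,\qquad 
L^{\rm Ent}(\boldsymbol\Sigma,\widehat{\boldsymbol\Sigma})=L^{\rm St}(\widehat{\boldsymbol\Sigma},\boldsymbol\Sigma).
$$
Let $\bar R^{\rm St}$ and $\bar R^{\rm Ent}$ be the suprema of their expectations over $\boldsymbol\mu\in\mathbb R^K$ and $\boldsymbol\Sigma\in\mathcal M_J$.

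Makalic and Schmidt [2] derive an estimator from the MML87 codelength and study it for fixed $J$ and $K/N\to\gamma$. As the signals strengthen, it becomes Stein-optimal among sample-eigenvector shrinkers, but has excess entropy loss $J\{\gamma-\log(1+\gamma)\}$. Maximum likelihood has the same excess with the losses exchanged [2, Proposition 1]. Their experiments also include $J\approx K/4$, which their theory does not cover. This leaves two questions: whether some other estimator escapes the conflict, and what is achievable with many components.

For an unrestricted covariance matrix, triangular rules are minimax for each loss separately [4], [5]. The invariance argument behind this does not apply to $\mathcal M_J$ when $J<K-1$. Optimal shrinkers are known for finitely many fixed spikes [3] and for a fixed limiting spectrum [6]–[8]. Minimax results for spiked models include rates [9] and the best worst-case limiting condition-number loss of shrinkers at fixed rank [10]. We know of no published determination of the joint minimax risks over $\mathcal M_J$, or of either minimax constant when $J/K$ tends to a limit in $(0,1)$.

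We prove three results.

- A finite-sample lower bound on $(\bar R^{\rm St},\bar R^{\rm Ent})$ holds for all estimators when $N\ge J+4$ (Theorem 1).
- The whole bounding curve is asymptotically attained when $K/N\to\gamma\in(0,1)$, for every limiting rank fraction. The spikes may be undetectable, repeated or arbitrarily large (Theorem 2).
- With few components, the strong-signal limits of MML87 and maximum likelihood are the two ends of the curve. With a rank fraction in $(0,1/(1+\gamma))$, both lie strictly above it (Corollaries 1 and 2).

Section II defines the curve and Section III constructs the estimators. Section IV treats MML87 and maximum likelihood, and Section V discusses limitations. The appendices contain the full proofs of the theorems.

## II. Finite samples: a lower bound for all estimators

Put $n=N-1$, $m=K-J$, $\nu=m(n-J)$ and $h(r)=r-1-\log r$. Define
$$
(a_j,b_j)=\begin{cases}
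\left(n+K+1-2j,\ \dfrac{n-1}{(n-j)(n-j-1)}\right),&j\le J,\\[2ex]
\left(\nu,\ \dfrac{n-1}{(n-J-1)(\nu-2)}\right),&J<j\le K.
\end{cases}
$$
Set $c_j=a_jb_j$ and
$$
\Lambda=\sum_{j\le J}\mathbb E\log\chi^2_{n-j+1}+m\,\mathbb E\log\chi^2_\nu,\qquad 
\mathcal S_*=\sum_{j=1}^K\log a_j-\Lambda,\qquad \mathcal E_*=\sum_{j=1}^K\log b_j+\Lambda .
$$
To positive numbers $r_1,\ldots,r_K$ associate the pair
$$
\Bigl(\mathcal S_*+\sum_jh(r_j),\ \ \mathcal E_*+\sum_jh(c_j/r_j)\Bigr).\tag{1}
$$
For $w\in[0,1]$, the minimiser $r_w(c)$ of $wh(r)+(1-w)h(c/r)$ is the positive root of
$$
wr^2+(1-2w)r=(1-w)c .
$$
Let $(\mathcal S(w),\mathcal E(w))$ be the pair (1) with $r_j=r_w(c_j)$. We call this curve the *frontier*, and put $\mathcal R(w)=w\mathcal S(w)+(1-w)\mathcal E(w)$. Note that $\mathcal S(1)=\mathcal S_*$ and $\mathcal E(0)=\mathcal E_*$.

**Theorem 1.** Let $1\le J<K$ and $N\ge J+4$. Every estimator, possibly randomised, satisfies
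$$
\sup_{\boldsymbol\mu,\ \boldsymbol\Sigma\in\mathcal M_J}\mathbb E\{wL^{\rm St}+(1-w)L^{\rm Ent}\}\ge\mathcal R(w)\qquad\text{for all }w\in[0,1].
$$
Moreover, for each estimator there is a $w$ such that $\bar R^{\rm St}\ge\mathcal S(w)$ and $\bar R^{\rm Ent}\ge\mathcal E(w)$.

*Proof (sketch).* As the spikes tend to infinity, the model becomes a regression model that is invariant under a triangular group. The calculation of James and Stein [4] then applies. Infinite signals are used similarly for matrix denoising in [11]. See Appendix A. ∎

## III. Proportional regime: attainment at every rank fraction

From now on assume that
$$
N\to\infty,\qquad K/N\to\gamma\in(0,1),\qquad 1\le J<K,\qquad J/K\to\alpha\in[0,1].\tag{2}
$$

**Theorem 2.** Under (2), for every $w\in[0,1]$ the estimators constructed below satisfy
$$
\bar R^{\rm St}\le\mathcal S(w)+o(J),\qquad \bar R^{\rm Ent}\le\mathcal E(w)+o(J).
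$$

Both coordinates of the frontier have order $J$, so Theorem 1 is asymptotically sharp. In particular, for $\alpha>0$ the two minimax risks satisfy
$$
\frac{\inf\bar R^{\rm St}}N\to\int_{1-\alpha\gamma}^1\log\Bigl(2-\frac{1-\gamma}x\Bigr)dx,\qquad 
\frac{\inf\bar R^{\rm Ent}}N\to\alpha\gamma+(1-\gamma)\log(1-\alpha\gamma).
$$
For $\alpha=0$, we have $c_j\to1+\gamma$ for $j\le J$ and $c_j=1+O(J/n)$ for $j>J$. With $r=r_w(1+\gamma)$, this gives
$$
\mathcal S(w)/J\to\log(1+\gamma)+h(r),\qquad \mathcal E(w)/J\to\gamma+h\{(1+\gamma)/r\}.\tag{3}
$$

Let $\mathbf S=\sum_is_i\mathbf u_i\mathbf u_i'$, with $s_1\ge\cdots\ge s_K$, be the sample covariance with divisor $n$.

### A. Few components

Let $\alpha=0$. For $\ell=1+\rho>1+\sqrt\gamma$, the limiting sample spike and the optimal shrinkers of [3] are
$$
\bar s(\ell)=\ell(1+\gamma/\rho),\qquad 
\eta_{\rm St}(\ell)=\frac{\ell}{1+\ell e},\qquad \eta_{\rm Ent}(\ell)=\ell(1-e),\qquad e=\frac{\gamma}{\rho+\gamma}.
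$$
Put $\eta(s)=1$ for $s\le(1+\sqrt\gamma)^2$, and
$$
\eta\{\bar s(\ell)\}=\min\{r_w(1+\gamma)\,\eta_{\rm St}(\ell),\ \eta_{\rm Ent}(\ell)\}.
$$
With $\hat\tau=m^{-1}\sum_{i>J}s_i$, the estimator is
$$
\widehat{\boldsymbol\Sigma}=\hat\tau\Bigl[\mathbf I+\sum_{j\le J}\{\eta(s_j/\hat\tau)-1\}\mathbf u_j\mathbf u_j'\Bigr].\tag{4}
$$

### B. Many components

Let $\alpha>0$ and $\delta=1-K/n$. In limiting statements, $\delta$ means $1-\gamma$. For $0<\varepsilon\le1$ and $t\in\mathbb R$, put
$$
\xi(t)=\delta+\frac1n\sum_{i=1}^K\frac z{z-s_i},\qquad z=e^{t-\mathrm i\varepsilon}.
$$
Then
$$
\operatorname{Im}\xi(t)=\frac{\pi-\varepsilon}n\sum_ik(t-\log s_i),\qquad 
k(t)=\frac{\sin\varepsilon}{2(\pi-\varepsilon)(\cosh t-\cos\varepsilon)},
$$
and $k$ is a probability density. Obtain $\tilde\xi$ from $\xi$ by raising the real part, where necessary, to $\delta/2+(1-\sqrt\gamma)^2/8$. Define
$$
A(t)=2\operatorname{Re}\tilde\xi(t)-\delta,\qquad B(t)=|\tilde\xi(t)|^{-2},\qquad g(t)=r_v\{A(t)B(t)\}/A(t),
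$$
where $v\in[0,1]$. The candidate estimators are
$$
\widehat{\boldsymbol\Sigma}_{v,\varepsilon}=\sum_ig_is_i\mathbf u_i\mathbf u_i',\qquad \log g_i=\int k(t-\log s_i)\log g(t)\,dt .
$$
With $\Lambda_0=\sum_{j\le K}\mathbb E\log(\chi^2_{n-j+1}/n)$, estimate their losses by
$$
\begin{aligned}
\widehat{\mathcal S}(v,\varepsilon)&=\frac n{\pi-\varepsilon}\int(gA-1-\log g)\operatorname{Im}\xi\,dt-\Lambda_0,\\
\widehat{\mathcal E}(v,\varepsilon)&=\frac n{\pi-\varepsilon}\int(B/g-1+\log g)\operatorname{Im}\xi\,dt+\Lambda_0 .
\end{aligned}
$$
Select $v\in[0,1]$ and $\varepsilon\in\{1,1/2,\ldots,1/k_N\}$ to minimise
$$
\max\{\widehat{\mathcal S}(v,\varepsilon)-\mathcal S(w),\ \widehat{\mathcal E}(v,\varepsilon)-\mathcal E(w)\}.\tag{5}
$$
Here $k_N\to\infty$ sufficiently slowly, at a rate that does not depend on $\boldsymbol\Sigma$.

The candidates are variants of the nonlinear shrinkers in [6]–[8], and smoothing of this kind appears in [12]. What has to be shown is that they reach the frontier for every spectrum in $\mathcal M_J$. The rank restriction enters through the following comparison.

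**Proposition 1.** Assume (2) with $0<\alpha<1$, and put $q=(1-\alpha)\gamma$ and $\beta=1-\alpha\gamma=\delta+q$. Define $G$ by $q\log G=\int_\delta^\beta\log x\,dx$. Uniformly over $\mathcal M_J$, the arithmetic, geometric and harmonic means of $s_{J+1},\ldots,s_K$ satisfy
$$
\mathrm{AM}/\mathrm{GM}\le\beta/G+o_p(1),\qquad \mathrm{GM}/\mathrm{HM}\le G/\delta+o_p(1).
$$

The bounds are the limits for a white Wishart matrix of dimension $m$ with $n-J$ degrees of freedom. By both measures, the residual eigenvalues are therefore most dispersed when the spikes are infinite.

*Proof of Theorem 2 (sketch).* For $\alpha>0$, a contour integral writes the estimated weighted loss as the unrestricted minimax risk minus a nonnegative gain. This extends the identity that expresses free Fisher information through the cube of the density [13]. The gain is monotone in the real and imaginary parts of $\xi$, which allows the top $J$ sample eigenvalues to be deleted. Proposition 1 bounds the gain from those that remain. For $\alpha=0$, both losses split into single-spike terms. See Appendices B and C. ∎

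## IV. Comparison with MML87 and maximum likelihood

Theorems 1 and 2, together with (3), give the following.

**Corollary 1.** Assume (2) with $\alpha=0$, and let $1\le r\le1+\gamma$. If $\bar R^{\rm St}\le J\{\log(1+\gamma)+h(r)+o(1)\}$, then
$$
\bar R^{\rm Ent}\ge J[\gamma+h\{(1+\gamma)/r\}-o(1)].
$$
Both bounds can be attained together.

At $r=1$, the excess over the minimax entropy risk is $Jh(1+\gamma)=J\{\gamma-\log(1+\gamma)\}$. Thus no choice of prior, eigenvectors or residual variance estimate removes the excess found in [2] while achieving the minimax Stein risk.

**Corollary 2.** Assume (2) with $0<\alpha<1/(1+\gamma)$. For each of MML87 and maximum likelihood, fitted at rank $J$, there are $c>0$ and an estimator whose two worst-case risks are both smaller by at least $cK$ for all large $N$.

*Proof.* Take $\tau=1$ and $\boldsymbol\Sigma$ diagonal, and write $n\mathbf S=\boldsymbol\Sigma^{1/2}\mathbf Z'\mathbf Z\boldsymbol\Sigma^{1/2}$. Let $\ell_J\to\infty$ with $\mathbf Z$ fixed. The leading $J$-dimensional eigenspace of $\mathbf Z\boldsymbol\Sigma\mathbf Z'$ tends to the span of the first $J$ columns of $\mathbf Z$. In the notation of Appendix A, $n\sum_{i>J}s_i\to R_0$.

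The assumption on $\alpha$ gives $\nu>J^2$ for large $N$. By the stationarity equations of [2], the regular MML87 solution then exists for large $\ell_J$. Its signal eigenvalues are $ns_j/(n+K)+O(1)$, and its residual variance tends to $R_0/(\nu-J^2)$. For maximum likelihood the corresponding values are $ns_j/N$ and $R_0/(Nm)$.

The losses therefore converge to those of triangular rules. By Fatou's lemma, the worst-case risks are at least (1) with
$$
(r_{j\le J},\,r_{j>J})=\Bigl(\frac{a_j}{n+K},\frac\nu{\nu-J^2}\Bigr)\quad\text{and}\quad\Bigl(\frac{a_j}N,\frac{n-J}N\Bigr),
$$
respectively. In each case a positive fraction of the $r_j$ lie below one by a fixed amount. Since $c_j\ge1$, raising these to one lowers both coordinates of (1) by order $K$. The new pair lies above a frontier point with some weight $w_N$. After division by $K$, the pair converges and the frontier converges uniformly in $w$. Apply Theorem 2 at an accumulation point of $w_N$. ∎

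**Table I.** Limiting risks per component for $\gamma=1/2$ and $\alpha=1/4$, a design used in [2], evaluated from (1).

| Estimator | Stein | Entropy |
|---|---|---|
| Frontier, $w=1$ | 0.382 | 0.611 |
| Frontier, $w=1/2$ | 0.416 | 0.500 |
| Frontier, $w=0$ | 0.528 | 0.466 |
| MML87, strong signals | 0.391 | 0.655 |
| Maximum likelihood, strong signals | 0.466 | 0.595 |

## V. Discussion

The conflict between the two losses observed for MML87 is a property of probabilistic PCA itself. Under (2), infinite spikes are asymptotically least favourable for every weighting of the losses. Components near the detection threshold do not raise the frontier, even when their number is proportional to $K$.

The upper bound has limitations. It is asymptotic, requires $\gamma<1$, and uses a given upper bound $J$ on the rank. For $\alpha>0$ the fitted covariance need not belong to $\mathcal M_J$. We have not determined whether estimators constrained to $\mathcal M_J$ reach the same curve.

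## Appendix A. Proof of Theorem 1

Write $L_w=wL^{\rm St}+(1-w)L^{\rm Ent}$. Consider the solvable group of maps $\mathbf x\mapsto\mathbf{gx}+\mathbf b$ with
$$
\mathbf g=\begin{pmatrix}\mathbf T&\mathbf 0\\ \mathbf C&\sigma\mathbf I_m\end{pmatrix},
$$
where $\sigma>0$ and $\mathbf T$ is lower triangular with positive diagonal. Call $\{\mathcal N(\mathbf b,\mathbf{gg}')\}$ the regression model.

*Reduction.* Suppose that an estimator has $L_w$-risk at most $R<\infty$ on $\mathcal M_J$. Let $\mathbf D_t=t\mathbf I_J\oplus\mathbf I_m$. Then
$$
\mathbf D_t\{\mathbf{gg}'+t^{-2}\sigma^2(\mathbf I_J\oplus\mathbf 0)\}\mathbf D_t\in\mathcal M_J .
$$
Apply the estimator to the observations $\mathbf D_t\mathbf x_i$ and transform back. By invariance of the loss, this rule has risk at most $R$ at each covariance in braces. As $t\to\infty$, the corresponding sampling laws converge in total variation to those of the regression model.

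Compactify the action space by one point. In a dominated model, randomised rules with a compact metric action space are weakly sequentially compact. Each truncation of $L_w$ is continuous on the compactification. A subsequential limit rule therefore has risk at most $R$ throughout the regression model.

*Equivariant rules.* Partition $\mathbf W=n\mathbf S$ after coordinate $J$. A sufficient statistic is $(\bar{\mathbf x},\hat{\mathbf g})$, where the blocks of $\hat{\mathbf g}$ are given by
$$
\widehat{\mathbf T}\widehat{\mathbf T}'=\mathbf W_{11},\qquad \widehat{\mathbf C}\widehat{\mathbf T}'=\mathbf W_{21},\qquad \hat\sigma^2=R_0=\operatorname{tr}(\mathbf W_{22}-\widehat{\mathbf C}\widehat{\mathbf C}').
$$
The Hunt–Stein theorem for solvable groups [15] gives an equivariant randomised rule whose maximum risk is no larger than $R$. Such a rule has the form $\hat{\mathbf g}\boldsymbol\Delta\hat{\mathbf g}'$ with $\boldsymbol\Delta$ independent of the data, and its risk is constant.

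At $\mathbf g=\mathbf I$, Bartlett's decomposition gives $\widehat T_{jj}^2\sim\chi^2_{n-j+1}$ and $R_0\sim\chi^2_\nu$. The other free entries are standard normal, and all are independent. Hence
$$
\mathbb E\,\hat{\mathbf g}'\hat{\mathbf g}=\operatorname{diag}(a_j),\qquad 
\mathbb E(\hat{\mathbf g}'\hat{\mathbf g})^{-1}=\operatorname{diag}(b_j),\qquad 
\mathbb E\log\det\hat{\mathbf g}\hat{\mathbf g}'=\Lambda .
$$
For the middle identity, the squared norms of the first $j\le J$ rows of $\hat{\mathbf g}^{-1}$ sum to an inverse Wishart trace, with mean $j/(n-j-1)$. Each of the last $m$ rows has mean squared norm $\{1+J/(n-J-1)\}/(\nu-2)$. Off-diagonal means vanish by sign symmetry.

For fixed $\boldsymbol\Delta$ the risk is therefore
$$
w\sum_ja_j\Delta_{jj}+(1-w)\sum_jb_j(\boldsymbol\Delta^{-1})_{jj}+(1-2w)(\log\det\boldsymbol\Delta+\Lambda)-K .
$$
If $w\ge1/2$, replacing $\boldsymbol\Delta$ by its diagonal does not increase this, by Hadamard's inequality and $(\boldsymbol\Delta^{-1})_{jj}\ge1/\Delta_{jj}$. If $w\le1/2$, do the same with $\boldsymbol\Delta^{-1}$. For $\boldsymbol\Delta=\operatorname{diag}(r_j/a_j)$ the two risks are (1). Thus $R\ge\mathcal R(w)$.

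*The pair of risks.* Both coordinates of (1) are strictly convex and coercive in $(\log r_j)$. The points lying coordinatewise above some pair (1) therefore form a closed convex set. This set is the intersection of the half-planes $wx+(1-w)y\ge\mathcal R(w)$, and its minimal points form the frontier. This proves the last assertion when both risks are finite. If one is infinite, take $w=0$ or $w=1$. ∎

## Appendix B. Proofs for many components

By equivariance take $\tau=1$. Write
$$
\mathbf H=\boldsymbol\Sigma^{-1/2}\mathbf S\boldsymbol\Sigma^{-1/2}=\mathbf Z'\mathbf Z/n,\qquad \kappa=\max(\|\mathbf H\|,\|\mathbf H^{-1}\|),
$$
where $\mathbf Z$ is an $n\times K$ standard Gaussian matrix. The extreme eigenvalues of $\mathbf H$ converge in probability to $(1\pm\sqrt\gamma)^2$. Since $\gamma<1$, every fixed moment of $\kappa$ is bounded for large $n$ [16].

Put $A_i=s_i\mathbf u_i'\boldsymbol\Sigma^{-1}\mathbf u_i$ and $B_i=\mathbf u_i'\boldsymbol\Sigma\mathbf u_i/s_i$. Each of $A_i$, $1/B_i$ and $s_i/\ell_i$ lies between the extreme eigenvalues of $\mathbf H$. Each term $z/(z-s_i)$ has argument in $(0,\pi-\varepsilon)$ and modulus at most $1/\sin\varepsilon$. Hence $\delta\sin\varepsilon\le|\xi|\le1/\sin\varepsilon$.

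### A. Uniform estimation of the losses

**Lemma 1.** For fixed $\varepsilon$ there is a random variable $\zeta_\varepsilon\ge0$, with $\sup_{\boldsymbol\Sigma}\mathbb E\zeta_\varepsilon\to0$, such that for all $v$,
$$
L^{\rm St}(\boldsymbol\Sigma,\widehat{\boldsymbol\Sigma}_{v,\varepsilon})\le\widehat{\mathcal S}(v,\varepsilon)+n\zeta_\varepsilon,\qquad 
L^{\rm Ent}(\boldsymbol\Sigma,\widehat{\boldsymbol\Sigma}_{v,\varepsilon})\le\widehat{\mathcal E}(v,\varepsilon)+n\zeta_\varepsilon .
$$
Also, $\mathbb E\int_{\{\xi\ne\tilde\xi\}}\operatorname{Im}\xi\,dt\to0$ uniformly in $\boldsymbol\Sigma$.

*Proof.* Let $\mathbf M=(\mathbf H-z\boldsymbol\Sigma^{-1})^{-1}$ and $T_j=n^{-1}\operatorname{tr}(\mathbf H^j\mathbf M)$. Then
$$
(T_0,T_1,T_2)=\frac1n\sum_i(B_i,1,A_i)\frac{s_i}{s_i-z},\qquad T_1=1-\xi .
$$
Put $\varpi(t)=n^{-1}\sum_{i\le K}e^{-|t-\log\ell_i|}$, so that $\int\varpi\le2$. The spectral expansion of $\mathbf M$ and the bound $k(t)\le C_\varepsilon e^{-|t|}$ give
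$$
\|\mathbf M\|\le C_\varepsilon\kappa,\qquad \|\operatorname{Im}\mathbf M\|_1\le n\kappa\operatorname{Im}\xi\le C_\varepsilon n\kappa^2\varpi(t),\tag{6}
$$
where $\|\cdot\|_1$ is the nuclear norm. The same bounds, with higher powers of $\kappa$, hold for any fixed product of factors $\mathbf H$ and $\mathbf M$.

Call a random variable *moderate* if, in every $L^p$ with $p<\infty$, its real part is $O(1)$ and its imaginary part is $O(\varpi(t))$, uniformly in $t$ and $\boldsymbol\Sigma$. Call it *negligible* if it is $n^{-1/2}$ times a moderate variable. Products of moderate variables are moderate. The $T_j$ and $1/\xi$ are moderate.

The gradient of $T_j$ in $\mathbf Z$ is $n^{-2}\mathbf Z$ times a fixed sum of products of $\mathbf H$ and $\mathbf M$. By (6) and the Gaussian inequality $\|f-\mathbb Ef\|_p\le C_p\||\nabla f|\|_p$ [17], $T_j-\mathbb ET_j$ is negligible. Gaussian integration by parts gives
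$$
\begin{aligned}
\mathbb ET_1&=\mathbb E\{T_0(1-T_1)-n^{-2}\operatorname{tr}(\mathbf{MHM})\},\\
\mathbb ET_2&=\mathbb E\{T_1(1+K/n-T_1)+n^{-2}\operatorname{tr}(\mathbf{HM}-\mathbf{HMHM})\}.
\end{aligned}
$$
The terms with $n^{-2}$ are negligible. Hence $T_0-(1/\xi-1)$ and $T_2-(1-\xi)(K/n+\xi)$ are negligible. Taking imaginary parts and integrating,
$$
\mathbb E\int\Bigl\{\bigl|\operatorname{Im}T_2+(2\operatorname{Re}\xi-\delta)\operatorname{Im}\xi\bigr|+\bigl|\operatorname{Im}T_0+|\xi|^{-2}\operatorname{Im}\xi\bigr|\Bigr\}dt=O_\varepsilon(n^{-1/2}).\tag{7}
$$

Where $\xi\ne\tilde\xi$, we have $2\operatorname{Re}\xi-\delta<(1-\sqrt\gamma)^2/4$, whereas $-\operatorname{Im}T_2\ge\lambda_{\min}(\mathbf H)\operatorname{Im}\xi$. Together with (7) and $\int\operatorname{Im}\xi\le\pi$, this proves the last assertion. We may therefore replace $2\operatorname{Re}\xi-\delta$ and $|\xi|^{-2}$ in (7) by $A$ and $B$, with $o(1)$ on the right.

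By Jensen's inequality,
$$
L^{\rm St}+\log\det\mathbf H=\sum_i(g_iA_i-1-\log g_i)\le\sum_i\int k(t-\log s_i)(gA_i-1-\log g)\,dt .
$$
The same bound holds for $L^{\rm Ent}-\log\det\mathbf H$ with $(1/g,B_i)$ in place of $(g,A_i)$. Both $g$ and $1/g$ are bounded by $C_\varepsilon$, uniformly in $v$. By Bartlett's decomposition, $\log\det\mathbf H$ has mean $\Lambda_0$ and bounded variance. Now apply (7). ∎

### B. A monotone gain

Define
$$
F_v(A,B)=\min_{g>0}\{v(gA-1-\log g)+(1-v)(B/g-1+\log g)\}.
$$
The minimiser is $r_v(AB)/A$. The function $F_v$ is nondecreasing in both arguments, and
$$
F_v(cA,B/c)=F_v(A,B)+(2v-1)\log c .\tag{8}
$$

We have $F_v=v\log A+(1-v)\log B+H(AB)$, where $H(1)=0$ and
$$
H'(c)=\frac{\sqrt{d^2+(1-d^2)c}-1}{2c},\qquad d=|1-2v| .
$$
Applying Cauchy's formula to $H'$ around the negative axis and integrating gives
$$
F_v(A,B)=(2v-1)_+\log A+(1-2v)_+\log B+\int_0^\infty\log\frac{AB+a}{1+a}\,\frac{\sqrt{\{(1-d^2)a-d^2\}_+}}{2\pi a}\,da .\tag{9}
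$$

Put $f(x)=F_v(2x-\delta,x^{-2})$ for $x>\delta/2$. The roots of $ax^2+2x-\delta$ are real and smaller than $\delta/2$. Hence (9) extends $f$ analytically to $\mathbb C\setminus(-\infty,\delta/2]$, continuously in $v$ and $\delta$. Let $\Phi$ be a primitive of $f$ that is real on $(\delta/2,\infty)$. For $\xi=x+\mathrm iy$ with $x>\delta/2$ and $y\ge0$, define the gain
$$
\Gamma(\xi)=\operatorname{Im}\Phi(\xi)-yF_v(2x-\delta,|\xi|^{-2}).
$$

**Lemma 2.** The gain is nonnegative, nonincreasing in $x$ and nondecreasing in $y$.

*Proof.* Since $\Gamma=0$ at $y=0$, only the derivatives need checking. The gain is linear in $F_v$ and vanishes for constants, so we treat the three logarithms in (9) separately. Let $\vartheta=\arg\xi$.

For $\log A$, with $p=2y/(2x-\delta)$,
$$
\partial_x\Gamma=\arctan p-p\le0,\qquad \partial_y\Gamma=\tfrac12\log(1+p^2)\ge0 .
$$
For $\log B$,
$$
\partial_x\Gamma=\sin2\vartheta-2\vartheta\le0,\qquad\partial_y\Gamma=2y^2/|\xi|^2\ge0 .
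$$
For $\log(AB+a)$, put $\psi=\xi+1/a$ and $b=a^{-2}+\delta/a$. Then $|\psi|^2-b=|\xi|^2+(2x-\delta)/a>|\xi|^2$, and
$$
\partial_y\Gamma=\log\frac{|\psi^2-b|}{|\psi|^2-b}+2y^2\Bigl(\frac1{|\xi|^2}-\frac1{|\psi|^2-b}\Bigr)\ge0,
$$
$$
\partial_x\Gamma=\Bigl\{\arg(\psi^2-b)-\frac{\operatorname{Im}\psi^2}{|\psi|^2-b}\Bigr\}-(2\vartheta-\sin2\vartheta).
$$
For fixed $\psi$, the derivative of the braces in $b\in[0,|\psi|^2)$ is
$$
\operatorname{Im}\psi^2\,\{|\psi^2-b|^{-2}-(|\psi|^2-b)^{-2}\}\le0 .
$$
At $b=0$ the braces equal $2\vartheta'-\sin2\vartheta'$, where $\vartheta'=\arg\psi\le\vartheta$. Hence $\partial_x\Gamma\le0$. ∎

For a finite measure $\mu$ of mass $|\mu|$, write $\xi_\mu(z)=\delta+\int z/(z-s)\,d\mu(s)$. If $\mu$ has compact support in $(0,\infty)$, then
$$
\frac1{\pi-\varepsilon}\int\operatorname{Im}\Phi\{\xi_\mu(e^{t-\mathrm i\varepsilon})\}\,dt=\int_\delta^{\delta+|\mu|}f(x)\,dx .\tag{10}
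$$
To see this, apply Cauchy's theorem to $\Phi\{\xi_\mu(e^\zeta)\}$ on the strip $-\pi\le\operatorname{Im}\zeta\le-\varepsilon$. The function is real on the lower boundary, and tends to $\Phi(\delta)$ and $\Phi(\delta+|\mu|)$ at the two ends.

### C. Proof of Proposition 1

*Reduction to finitely many atoms.* Take any sequence in $\mathcal M_J$. The $1/s_i$ are the eigenvalues of $\mathbf H^{-1/2}\boldsymbol\Sigma^{-1}\mathbf H^{-1/2}$. Rounding each $1/\ell_i$ up to a multiple of $1/L$, for an integer $L$, moves them by at most $\kappa/L$. Pass to a subsequence along which every rounded population spectrum converges.

By the Marchenko–Pastur theorem [18], $n^{-1}\sum_i\delta_{s_i}$ then converges in probability to a nonrandom measure $\mu$ on $(0,\infty]$. Let $\mu_0$ be its lowest part of mass $q$, which is supported in $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. We must bound the ratios of means of $\mu_0$. By the rounding bound, we may assume that the limiting population measure $P$ has finitely many atoms in $[1,\infty)$, with $P\{1\}\ge q$.

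We will decrease the mass of $P$ with $\delta$ fixed. Put $c=\delta+|P|$, and let $\mu$ be the Marchenko–Pastur measure for $cn$ degrees of freedom and divisor $n$. For $\operatorname{Im}z>0$, the number $\omega=z/\xi_\mu(z)$ is the solution in the upper half-plane of
$$
\frac z\omega=\delta+\int\frac\omega{\omega-y}\,dP(y),\quad\text{that is,}\quad z=c\omega+\int y\,dP+\int\frac{y^2}{\omega-y}\,dP .\tag{11}
$$
Moreover, $\xi_\mu$ extends continuously to $z=s>0$, and $\mu$ has density $|\operatorname{Im}\xi_\mu(s)|/(\pi s)$ [18].

Write $D(y)=|\omega-y|^2$. Imaginary parts in (11) give $\int y^2/D\,dP\le c$, with equality at points $s$ of positive density. By Cauchy–Schwarz, $|\xi_\mu-c|^2\le c|P|$, so $\operatorname{Re}\xi_\mu>0$. For the original measure, with $c=1$, this reads
$$
|\xi_\mu-1|\le\sqrt\gamma .\tag{12}
$$
The bound (12) persists without rounding, by continuity.

*Boundary geometry.* This step is similar to arguments of Biane [14]. For $s<\tilde s$, with solutions $\omega$ and $\tilde\omega$,
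$$
\tilde s-s=(\tilde\omega-\omega)\Bigl\{c-\int\frac{y^2\,dP}{(\omega-y)(\tilde\omega-y)}\Bigr\}.
$$
The braces are nonzero and lie within distance $c$ of $c$. Hence $\operatorname{Re}\tilde\omega>\operatorname{Re}\omega$.

Let $\ell$ be the largest atom of $P$. If $\omega$ is real and exceeds $\ell$, then $\int y^2/\tilde D\,dP<c$ for all $\tilde s>s$, so $\mu$ has no mass above $s$. Consequently $\omega<\ell$ at every point of zero density below the top of the support.

At points of positive density put
$$
V(s)=\int_\ell^\infty\frac{dy}{D(y)}\Big/\int\frac{y\,dP(y)}{D(y)} .
$$
We claim that $V$ is nondecreasing. For two such points, $\tilde D(y)-D(y)$ is a decreasing affine function of $y$. Since $\int y^2(1/D-1/\tilde D)\,dP=0$, its zero $y_0$ lies in $[1,\ell]$. Thus the numerator of $V$ increases. The denominator does not increase, because
$$
\int y\Bigl(\frac1D-\frac1{\tilde D}\Bigr)dP=\int y\Bigl(1-\frac y{y_0}\Bigr)\Bigl(\frac1D-\frac1{\tilde D}\Bigr)dP\ge0 .
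$$

*Deleting the largest atom.* Remove mass from $\ell$ at unit rate in a parameter $\theta$. Differentiation in $z$, with comparison at $z=0$, verifies that
$$
\int\log(1-z/s)\,d\mu(s)=\int\log(1-\omega/y)\,dP(y)+\frac z\omega-\delta-\delta\log\frac z{\delta\omega}.
$$
By (11) the right side is stationary in $\omega$, so its $\theta$-derivative is $-\log(1-\omega/\ell)$. The imaginary part of this derivative is bounded. We may therefore integrate in $\theta$ and let $z\to s$. In integrated form,
$$
\partial_\theta\,\mu(0,s)=-|\arg(\ell-\omega)|/\pi .
$$
At a point of positive density,
$$
|\arg(\ell-\omega)|=\operatorname{Im}\omega\int_\ell^\infty\frac{dy}{D(y)},\qquad \pi s\mu'(s)=\operatorname{Im}\omega\int\frac{y\,dP}{D(y)} .
$$
So below the top of the support, $\partial_\theta\mu(0,s)=-sV(s)\mu'(s)$, where the right side is read as zero if $\mu'(s)=0$.

For smooth increasing $\chi$,
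$$
\int\chi\,d\mu_0=\max_y\Bigl\{q\chi(y)-\int_0^y\chi'(s)\mu(0,s)\,ds\Bigr\},
$$
and the maximum is attained at the top of the support of $\mu_0$. This expression is Lipschitz in $\theta$. By the envelope theorem, its derivative is $\int s\chi'(s)V(s)\,d\mu_0$ for almost every $\theta$. Writing $\langle\cdot\rangle$ for averages under $\mu_0/q$, Chebyshev's association inequality gives
$$
\partial_\theta\log\mathrm{AM}=\frac{\langle sV\rangle}{\langle s\rangle}\ \ge\ \partial_\theta\log\mathrm{GM}=\langle V\rangle\ \ge\ \partial_\theta\log\mathrm{HM}=\frac{\langle V/s\rangle}{\langle1/s\rangle}.
$$

Both ratios are therefore nondecreasing. Continue, one atom at a time, until $P$ consists of mass $q$ at one. Then $\mu_0=\mu$ is a white Wishart limit, with $\mathrm{AM}=\beta$, $\mathrm{HM}=\delta$ and, by Bartlett's decomposition, $\mathrm{GM}=G$. ∎

### D. Proof of Theorem 2 for $\alpha>0$

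Choose $k_N\to\infty$ so slowly that $\sum_{k\le k_N}\sup_{\boldsymbol\Sigma}\mathbb E\zeta_{1/k}\to0$. By Lemma 1, it suffices to show that the positive part of the minimum of (5) has mean $o(n)$ along every sequence in $\mathcal M_J$. We may pass to a subsequence as in the preceding proof. All limits below are uniform in $v$.

By the definition of the frontier, $\mathcal R(v)=\sum_jF_v(a_j,b_j)+(1-2v)\Lambda$. Using (8), with $q=(1-\alpha)\gamma$ and $\beta=\delta+q$,
$$
\frac{\mathcal R(v)}n\to\int_\beta^1\{f(x)+(1-2v)\log x\}\,dx+qF_v(1,1/\beta).\tag{13}
$$

For fixed $\varepsilon$, both $\xi$ and $\tilde\xi$ stay in a compact subset of the domain of $\Phi$, on which $|\operatorname{Im}\Phi(\xi)|\le C_\varepsilon\operatorname{Im}\xi$. Equation (10) and the last assertion of Lemma 1 give
$$
\frac{v\widehat{\mathcal S}+(1-v)\widehat{\mathcal E}}n=\int_\delta^1\{f(x)+(1-2v)\log x\}\,dx-\frac1{\pi-\varepsilon}\int\Gamma(\tilde\xi)\,dt+o_p(1).\tag{14}
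$$
We claim that for every $\epsilon_0>0$ there is a fixed $\varepsilon=1/k$ such that
$$
\sup_v\{v\widehat{\mathcal S}(v,\varepsilon)+(1-v)\widehat{\mathcal E}(v,\varepsilon)-\mathcal R(v)\}\le n\{\epsilon_0+o_p(1)\}.\tag{15}
$$
For $\alpha=1$ this follows from $\Gamma\ge0$. Suppose that $\alpha<1$. Write $\xi_0=\xi_{\mu_0}$, and let $s_-$ and $s_+$ be the ends of the support of $\mu_0$.

*Range of $\xi_0$.* By (12), $\mu_0$ has a bounded density, and $0\le\operatorname{Im}\xi_0\le\sqrt\gamma$ in the lower half-plane. For almost every $s\in(0,s_+)$ we have $\operatorname{Re}\xi_0(s)\ge\operatorname{Re}\xi_\mu(s)\ge1-\sqrt\gamma$. At real points outside $[0,s_+]$, $\xi_0\ge\delta>1-\sqrt\gamma$. The function $\xi_0-\beta$ belongs to the Hardy space $H^2$, so it is the Poisson integral of its boundary values. Thus $\operatorname{Re}\xi_0\ge1-\sqrt\gamma$ throughout the half-plane, and truncation does not affect $\xi_0$.

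*Deleting the leading eigenvalues.* If $e^t\le s_{J+1}\cos\varepsilon$, each term $z/(z-s_j)$ with $j\le J$ has nonpositive real part and positive imaginary part. By Lemma 2, deleting these terms cannot increase $\Gamma(\tilde\xi)$. What remains of $\xi$ converges to $\xi_0$. Since $\Gamma\ge0$,
$$
\int\Gamma(\tilde\xi)\,dt\ge\int_{s_-<e^t<s_+\cos\varepsilon}\Gamma\{\xi_0(e^{t-\mathrm i\varepsilon})\}\,dt-o_p(1).
$$
By Lemma 2, the integrand on the right is at most $\Gamma(1-\sqrt\gamma+\mathrm i\sqrt\gamma)$. As $\varepsilon\to0$, this integral divided by $\pi-\varepsilon$ tends to
$$
\frac1\pi\int\Gamma\{\xi_0(e^t-\mathrm i0)\}\,dt=\int_\delta^\beta f(x)\,dx-\int F_v(A_0,B_0)\,d\mu_0,\tag{16}
$$
where $A_0=2\operatorname{Re}\xi_0-\delta$ and $B_0=|\xi_0|^{-2}$ are boundary values. The equality uses (10) at $\varepsilon=0$. That limit is justified by $|\operatorname{Im}\Phi(\xi_0)|\le C(1+|\xi_0|)\operatorname{Im}\xi_0$, local $L^2$ convergence of $\xi_0$, and exponential decay of $\operatorname{Im}\xi_0$ in $|t|$.

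*The residual term.* Antisymmetry of the Hilbert transform gives
$$
\int A_0(s)s^{-1}d\mu_0=\delta\int s^{-1}d\mu_0 .
$$
Next, $1/\beta-1/\xi_0(z)$ maps the lower half-plane into the upper one, and is asymptotic to $z^{-1}\beta^{-2}\int s\,d\mu_0$ at infinity. It is therefore the Cauchy transform of a positive measure of mass $\beta^{-2}\int s\,d\mu_0$. The absolutely continuous part of that measure is $sB_0\,d\mu_0$, so
$$
\int sB_0(s)\,d\mu_0\le\beta^{-2}\int s\,d\mu_0 .
$$
Insert $g=\lambda\,\mathrm{GM}/s$ in the definition of $F_v$ and minimise over the constant $\lambda$. Proposition 1 and (8) yield
$$
\begin{aligned}
\int F_v(A_0,B_0)\,d\mu_0&\le qF_v\Bigl(\delta\frac{\mathrm{GM}}{\mathrm{HM}},\frac{\mathrm{AM}}{\beta^2\mathrm{GM}}\Bigr)\le qF_v\Bigl(G,\frac1{\beta G}\Bigr)\\
&=qF_v(1,1/\beta)+(2v-1)\int_\delta^\beta\log x\,dx .
\end{aligned}
$$
Together with (13), (14) and (16), this proves (15).

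*Both losses at once.* Let $d_1(v)$ and $d_2(v)$ be the two entries of (5), which are continuous in $v$. Since $\mathcal R(v)\le v\mathcal S(w)+(1-v)\mathcal E(w)$, the right side of (15) bounds $vd_1+(1-v)d_2$ for every $v$.

If $d_1=d_2$ somewhere, take that $v$. Otherwise take $v=1$ if $d_1>d_2$ throughout, and $v=0$ if $d_1<d_2$ throughout. In each case $\max(d_1,d_2)=vd_1+(1-v)d_2$.

For fixed $\varepsilon$, $|d_1|+|d_2|\le C_\varepsilon n$, so the bound also holds for the expected positive part. This $\varepsilon$ is eventually among the candidates, and $\epsilon_0$ was arbitrary. ∎

## Appendix C. Proof of Theorem 2 for few components

Keep the notation of Appendix B. Take $\boldsymbol\Sigma=\mathbf L\oplus\mathbf I_m$ with $\mathbf L=\operatorname{diag}(\ell_1,\ldots,\ell_J)$. Write (4) as $\hat\tau\widetilde{\boldsymbol\Sigma}$ and put $\eta_j=\eta(s_j/\hat\tau)$. Then
$$
\begin{aligned}
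L^{\rm St}(\boldsymbol\Sigma,\widetilde{\boldsymbol\Sigma})&=\sum_{j\le J}\{\ell_j^{-1}-1+(\eta_j-1)A_j/s_j-\log(\eta_j/\ell_j)\},\\
L^{\rm Ent}(\boldsymbol\Sigma,\widetilde{\boldsymbol\Sigma})&=\sum_{j\le J}\{\eta_j^{-1}-1+\rho_j(\widetilde{\boldsymbol\Sigma}^{-1})_{jj}+\log(\eta_j/\ell_j)\}.
\end{aligned}\tag{17}
$$
The function $\eta(s)/(1+s)$ is positive and continuous on $[0,\infty]$. Also $\kappa^{-1}\le\hat\tau\le\kappa$ and $\ell_j(\mathbf S^{-1})_{jj}\le\kappa$. Every term in (17) is therefore bounded by a fixed polynomial in $\kappa$, which gives uniform integrability.

*Residual variance.* By interlacing, $\hat\tau$ differs from $m^{-1}\operatorname{tr}\mathbf H_{22}$ by at most $J\kappa/m$. Thus $\hat\tau-1=O(J/n)$ in every $L^p$. Multiplying $\widetilde{\boldsymbol\Sigma}$ by $\hat\tau$ changes either risk by $O\{K(J/n)^2+J^2/n\}=o(J)$.

*Separation of the spikes.* Partition $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$ after column $J$. Put $b=(1+\sqrt\gamma)^2$ and
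$$
\mathbf N=\mathbf Z_2\mathbf Z_2'/n,\qquad \mathbf Q(z)=z\mathbf Z_1'(z-\mathbf N)^{-1}\mathbf Z_1/n .
$$
For a fixed matrix $\mathbf B$, Gaussian quadratic-form concentration on a net of the unit sphere gives
$$
\|\mathbf Z_1'\mathbf B\mathbf Z_1-(\operatorname{tr}\mathbf B)\mathbf I\|=O_p(\sqrt{nJ}\,\|\mathbf B\|).
$$
Hence $\|\mathbf Q(z)-\xi_\gamma(z)\mathbf I\|\to0$ in probability, where $\xi_\gamma$ is the transform $\xi_\mu$ of the white Marchenko–Pastur measure. By Cauchy's estimates, the convergence is locally uniform off $[0,b]$, including at infinity, and extends to derivatives. It has three consequences, each uniform in $j\le J$ and $\mathbf L$.

1. For $s>\|\mathbf N\|$, a Schur complement shows that $s_j>s$ exactly when the $j$th eigenvalue of $\mathbf L^{1/2}\mathbf Q(s)\mathbf L^{1/2}$ exceeds $s$. For $s$ bounded away from $b$, that eigenvalue is $\ell_j\xi_\gamma(s)\{1+o_p(1)\}$. By (11), $s/\xi_\gamma(s)=\bar s^{-1}(s)$. Also $s_J\ge\lambda_J(\mathbf H)\to b$. Hence $s_j/\bar s(\ell_j)\to1$, with $\bar s(\ell)=b$ for $\ell\le1+\sqrt\gamma$.

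2. For $s=s_j$ bounded away from $b$, the corresponding eigenvector of $\mathbf Z\boldsymbol\Sigma\mathbf Z'/n$ has the form $(s-\mathbf N)^{-1}\mathbf Z_1\mathbf y$. Its Rayleigh quotient for $\mathbf{ZZ}'/n$ is
$$
A_j=\frac{\mathbf y'(\mathbf Q^2-s^2\partial_s\mathbf Q)\mathbf y}{\mathbf y'(\mathbf Q-s\,\partial_s\mathbf Q)\mathbf y}=\frac{\xi_\gamma^2-s^2\partial_s\xi_\gamma}{\xi_\gamma-s\,\partial_s\xi_\gamma}+o_p(1).
$$
Near $b$, the term $(\eta_j-1)A_j/s_j$ is small, since $A_j/s_j\le1$ and $\eta(b)=1$.

3. For $z<0$, another Schur complement gives
$$
\ell_j\{(\mathbf S-z)^{-1}\}_{jj}=[\{\mathbf Q(z)-z\mathbf L^{-1}\}^{-1}]_{jj}=\{\xi_\gamma(z)-z/\ell_j\}^{-1}+o_p(1).
$$
The functions $(1+s)/(s-z)$ span a dense subspace of $C[0,\infty]$, and the case $z=-1$ controls the approximation error. This determines the limit of $\ell_j\{\eta(\mathbf S)^{-1}\}_{jj}$. Corresponding eigenvalues of $\eta(\mathbf S)$ and $\widetilde{\boldsymbol\Sigma}$ have ratios tending uniformly to one, so $\ell_j(\widetilde{\boldsymbol\Sigma}^{-1})_{jj}$ has the same limit.

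Each summand of (17) is thus, up to a uniform $o_p(1)$, a continuous function of $1/\ell_j\in[0,1]$. The function does not depend on the sequence $J$. It is therefore the single-spike limit computed in [3].

*The single-spike bound.* For $\rho>\sqrt\gamma$, with $e=\gamma/(\rho+\gamma)$, the limiting Stein and entropy losses are
$$
\log\{1+\gamma+(1-\gamma)e\}-e+h(\eta/\eta_{\rm St}),\qquad 
\gamma+(1-\gamma)e+\log(1-e)+h(\eta_{\rm Ent}/\eta).
$$
The parts preceding $h$ are at most $\log(1+\gamma)$ and $\gamma$, respectively. Moreover,
$$
1\le\eta_{\rm Ent}/\eta_{\rm St}=1+\gamma-2\gamma e-(1-\gamma)e^2\le1+\gamma .
$$
With $r=r_w(1+\gamma)$, the definition of $\eta$ gives $1\le\eta/\eta_{\rm St}\le r$ and $1\le\eta_{\rm Ent}/\eta\le(1+\gamma)/r$. Both limits are therefore at most the values in (3).

For $\rho\le\sqrt\gamma$ the limits are $h(1/\ell)$ and $h(\ell)$. These increase with $\rho$ and agree with the preceding formulas at $\rho=\sqrt\gamma$, so the same bounds hold. Summing over $j$ completes the proof. ∎
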